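# $d$-Step-Ahead Adaptive Control of Minimum Phase Plants: Convolution Bounds and a Noisy Tracking Bound at Every Error Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miller and Shahab proved that a $d$-step-ahead adaptive controller yields a linear-like convolution bound, together with a square summable tracking error when there is no noise. We consider the same class of plants (minimum phase, with known delay and with parameters in a known compact set), but we do not assume that the sign of the high frequency gain is known. We construct a controller which retains the convolution bound and provides a tracking guarantee for every bounded reference and disturbance. Simultaneously for all $s>0$, the number of tracking errors larger than $cs$ is at most $2+\eta$ times the number of errors larger than $s$ made by the ideal controller which knows the plant, plus a logarithmic term. Here $\eta>0$ is prescribed and $c$ is a constant. Hence, for every $q\in(0,\infty]$, noise in $\ell_q$ yields a tracking error in $\ell_q$. Simple examples show that a deterministic controller with a convolution bound can neither lower the factor below $2$ nor reduce the order of the logarithmic term. Our controller is not finite-dimensional.

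## I. Introduction

An adaptive controller must learn a plant from the same signals that it is trying to regulate. The classical discrete-time theory [1], [2] provides boundedness and asymptotic tracking in the absence of noise, and later redesigns provide various forms of robustness, e.g. see [3]. More recently, the ideal Projection Algorithm has been shown to yield convolution bounds like those of a stable linear system. This was proven for first-order plants in [4], for pole placement in [5], and for $d$-step-ahead control by Miller and Shahab in [6]. Theorem 1 of [6] also bounds the $2$-norm of the tracking error when the noise is zero. That paper closes with two problems: to bound the tracking error in terms of the disturbance, and to dispense with the sign of the high frequency gain.

Both problems have received attention since. The approach is developed further in [7] and extended to model reference control in [8]. The classical regularized estimator is treated in [9], [10], where the convolution bound acquires an offset. To our knowledge, the tracking guarantees under general noise in this line of work concern time averages [7], [9]. In fact, we show in Section V that under the controller of [6], an exponentially decaying disturbance can cause a tracking error which does not tend to zero. Multiple estimators are used to relax convexity in [11], [12], while high-order tracking with an unknown sign is still listed as future work in [8]. A separate line of research counts the large errors [13], [14], at an error level tied to a prior bound on the disturbance.

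Here we count the errors at all levels at once. **We prove that one controller provides the convolution bound of [6] and, at every level, makes essentially at most twice as many errors as the ideal controller**, up to a fixed rescaling of the level and a logarithmic term. It needs no sign information, no noise bound and no excitation. The price is memory: the controller stores a weight function which is built from all of the past data.

Several ingredients are borrowed. Interlaced recursions go back to [1]. The inequality for the Projection Algorithm and the division of time according to the relative size of the noise follow [5], [6], and switching between projection estimators follows [5], [11], [12]. Multiplicative weights and the two-expert argument behind the factor $2$ are due to Littlestone and Warmuth [15], and our two-sided update resembles that of Blum and Mansour [16]. The new elements are an on-line gauge of the noise which works at all levels, a proof that some input always has its tracking error controlled by this gauge, and a switching rule which reconciles such inputs with exponential stability.

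We use the Euclidean norm and its induced matrix norm. We let $\pi_{\mathcal S}$ denote projection onto a compact convex set $\mathcal S$, and we set $\ln^+x:=\ln\max\{x,1\}$. The quantity $\mathbf 1[P]$ is one if $P$ holds and zero otherwise. Intervals of time consist of integers. Given a starting time $t_0$ and a scalar signal $f$, define
$$N_T(f,s):=\#\{t\in[t_0,T):\ |f(t)|>s\}.$$

## II. The Setup

With $n\ge1$, $m\ge0$ and $d\ge1$ known and $a_0=1$, the plant is
$$\sum_{i=0}^n a_iy(t-i)=\sum_{i=0}^m b_iu(t-d-i)+w(t).\tag{1}$$
Put $A(z^{-1}):=\sum a_iz^{-i}$ and $B(z^{-1}):=\sum b_iz^{-i}$. The vector $(a_1,\dots,a_n,b_0,\dots,b_m)$ lies in a known set $\mathcal S_{ab}$.

> **Assumption 1:** $\mathcal S_{ab}$ is compact, and for each of its elements $b_0\ne0$ and all zeros of $B(z^{-1})$ lie in the open unit disk.

Let $\underline\lambda<1$ be the largest modulus of these zeros over $\mathcal S_{ab}$, with $\underline\lambda:=0$ if there are none. The reference $y^*$ is available $d$ steps in advance, and the tracking error is $\varepsilon(t):=y(t)-y^*(t)$.

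Let $f_0,\dots,f_{d-1}$ be the first $d$ coefficients of the series of $1/A(z^{-1})$. Applying $\sum f_iz^{-i}$ to (1) gives the standard predictor form [2]
$$y(t+d)=\phi(t)^T\theta^*+\bar w(t),\qquad \bar w(t):=\sum_{i=0}^{d-1}f_iw(t+d-i),$$
where, with $p:=n+m+d$,
$$\phi(t):=[\,y(t)\ \cdots\ y(t-n+1)\ \ u(t)\ \cdots\ u(t-m-d+1)\,]^T\in\mathbf R^p .$$
Write $\beta_0(\theta)$ for the entry of $\theta\in\mathbf R^p$ which multiplies $u(t)$. The vector $\theta^*$ depends continuously on the plant, and $\beta_0(\theta^*)=b_0$. So we can fix $0<\underline b<\bar b$ such that every admissible $\theta^*$ lies in one of the compact convex sets
$$\mathcal S_\pm:=\{\theta:\ \|\theta\|\le\bar b,\ \pm\beta_0(\theta)\ge\underline b\}.$$
Put $\mathcal S:=\mathcal S_+\cup\mathcal S_-$, and let $d\theta$ be Lebesgue measure on $\mathcal S$, normalized to have mass one.

Let $\psi(t)$ be $\phi(t)$ with the entry $u(t)$ deleted, and define
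$$\mu(t):=\|\psi(t)\|+|y^*(t+d)|.$$
For a candidate input $u$, let $\ell_t(\theta,u)$ be the value of $\phi(t)^T\theta-y^*(t+d)$ when $u(t)=u$. This function is known at time $t$, and it is affine in $u$ with slope $\beta_0(\theta)$. The predictor form becomes
$$\varepsilon(t+d)=\ell_t(\theta^*,u(t))+\bar w(t).\tag{2}$$

**Remark 1.** The ideal $d$-step-ahead controller sets $\ell_t(\theta^*,u(t))=0$. Hence **$\bar w(t)$ is exactly the tracking error of the ideal controller** at time $t+d$.

### A. Initialization

The controller starts at time $t_0$. As in [6], the plant initial condition is
$$x_0:=[\,y(t_0-1)\ \cdots\ y(t_0-n-d+1)\ \ u(t_0-1)\ \cdots\ u(t_0-m-2d+1)\,]^T .$$
The effect of $u(t)$ is first seen at time $t+d$, so every recursion below passes from $t$ to $t+d$. We call the residue classes of $[t_0,\infty)$ modulo $d$ *channels*.

Each channel carries two estimates $\hat\theta_\pm(t)\in\mathcal S_\pm$, a sign $\sigma(t)$, a counter $J(t)$, and a weight function $W_t$ on $\mathcal S\times(0,\infty)$. For $t_0\le t<t_0+d$ the estimates and the sign are arbitrary, while $J(t)=0$ and $W_t\equiv1$. The design constants are $g\in(0,\frac12)$, an integer $K\ge1$, and $H\ge1$.

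### B. Parameter Estimation

We run the ideal Projection Algorithm once for each sign:
$$e_\pm(t):=y(t+d)-\phi(t)^T\hat\theta_\pm(t),\qquad 
\hat\theta_\pm(t+d):=\pi_{\mathcal S_\pm}\Big(\hat\theta_\pm(t)+\frac{\phi(t)e_\pm(t)}{\|\phi(t)\|^2}\Big).$$
The active estimate is $\hat\theta(t):=\hat\theta_{\sigma(t)}(t)$. We put $e(t):=e_{\sigma(t)}(t)$ and $\nu(t):=|e(t)|/\|\phi(t)\|$. These quotients are taken to be zero if $\phi(t)=0$. The sign changes once the active estimator has accumulated enough error:
$$(\sigma(t+d),J(t+d)):=\begin{cases}(\sigma(t),\,J(t)+\nu(t)^2)&\text{if }J(t)+\nu(t)^2<16\bar b^2,\\ (-\sigma(t),\,0)&\text{otherwise.}\end{cases}$$

> **Proposition 1.** For every input sequence and every finite interval $I\subset[t_0,\infty)$ on which $\phi$ does not vanish,
> $$\sum_{t\in I}\nu(t)^2\le72d\,\bar b^2+26\sum_{t\in I}\frac{\bar w(t)^2}{\|\phi(t)\|^2}.$$

**Proof:** Work in one channel. Put $\omega:=|\bar w|/\|\phi\|$, and let $\Omega$ be the sum of $\omega^2$ over the times of this channel in $I$. By symmetry suppose that $\theta^*\in\mathcal S_+$, and put $V:=\|\hat\theta_+-\theta^*\|^2\le4\bar b^2$. Projection does not increase the distance to $\theta^*$, and $\phi^T(\hat\theta_+-\theta^*)=\bar w-e_+$. Hence
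$$V(t+d)-V(t)\le\frac{-e_+(t)^2+2e_+(t)\bar w(t)}{\|\phi(t)\|^2}\le-\frac{e_+(t)^2}{2\|\phi(t)\|^2}+2\omega(t)^2.\tag{3}$$

Split the channel into maximal runs of constant $\sigma$. If a run with $\sigma=+$ lies wholly in $I$, then $\sum\nu^2\ge16\bar b^2$ on it, so (3) yields $\sum\omega^2\ge2\bar b^2$ on it. There are therefore at most $\Omega/(2\bar b^2)$ such runs. The signs alternate and at most two runs lie only partly in $I$, so at most $\Omega/\bar b^2+3$ runs meet $I$.

On the part of a run which lies in $I$, the terms $\nu^2$ other than the last sum to less than $16\bar b^2$. The last is at most $(2\bar b+\omega)^2\le8\bar b^2+2\omega^2$. So the channel contributes at most $24\bar b^2(\Omega/\bar b^2+3)+2\Omega$. Now sum over the channels. $\square$

### C. A Gauge of the Noise

We regard $W_t(\theta,s)$ as the weight of the hypothesis that $\theta$ predicts the output to within $s$. For a candidate input $u$ and a candidate tracking error $v$, define
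$$M_t(x):=\int_{\mathcal S}\int_0^xW_t(\theta,s)\,ds\,d\theta,\qquad L_t(u,v):=\int_{\mathcal S}\int_0^{|v-\ell_t(\theta,u)|}W_t(\theta,s)\,ds\,d\theta .$$
Thus $L_t(u,v)$ is the weight of the hypotheses which the outcome $(u,v)$ would contradict. The **gauge** and its realized value are
$$r_t(u,v):=M_t^{-1}\big(2L_t(u,v)\big),\qquad r(t):=r_t(u(t),\varepsilon(t+d)).$$
Once $y(t+d)$ has been measured, we set
$$W_{t+d}(\theta,s):=W_t(\theta,s)\,(1+g)^{\mathbf 1[s<r(t)]}\,(1-2g)^{\mathbf 1[s<|y(t+d)-\phi(t)^T\theta|]}.\tag{4}$$
Each $W_t$ is measurable and lies between two positive constants. So $M_t$ is an increasing homeomorphism of $[0,\infty)$, and $r_t$ is well-defined and continuous.

The reason for the factor $2$ in the gauge is that any two outcomes can then be explained by a single model.

> **Proposition 2.** For any two pairs $(u,v)$ and $(u',v')$ there exists $\theta\in\mathcal S$ such that
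> $$\max\{|v-\ell_t(\theta,u)|,\ |v'-\ell_t(\theta,u')|\}\le\max\{r_t(u,v),\ r_t(u',v')\}.$$

**Proof:** Call the right side $x$. If the left side exceeded $x$ for every $\theta$, then since $W_t>0$ we would have
$$L_t(u,v)+L_t(u',v')>M_t(x)=2\max\{L_t(u,v),L_t(u',v')\},$$
which is impossible. $\square$

### D. The Control Law

Put $\kappa:=\underline b/(16\bar b)$. At time $t$, we say that a pair $(u,v)$ is *exposed* if $r_t(u,v)<\kappa|v|$, and that an input $u$ is *safe* if it belongs to no exposed pair. Thus
$$u(t)\text{ is safe}\quad\Longrightarrow\quad|\varepsilon(t+d)|\le r(t)/\kappa.\tag{5}$$
The certainty equivalence input $\hat u(t)$ is the solution of $\ell_t(\hat\theta(t),u)=0$. For any applied input,
$$\varepsilon(t+d)=e(t)+\beta_0(\hat\theta(t))\,(u(t)-\hat u(t)).\tag{6}$$
The input $\hat u(t)$ need not be safe. We measure the risk of using it by
$$D(t):=\sup\{|v|:\ (\hat u(t),v)\text{ is exposed}\},\qquad\sup\emptyset:=0.$$

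> **Proposition 3.** We have $D(t)\le2\max_{\theta\in\mathcal S}|\ell_t(\theta,\hat u(t))|$. The set of safe inputs is closed, and it contains a point within $3D(t)/\underline b$ of $\hat u(t)$.

**Proof:** See the Appendix. $\square$

In particular, $D(t)>0$ implies that $\mu(t)>0$. We make the following definitions for those times at which $D(t)>0$.

- The *type* of $t$ is $\lfloor\log_2(D(t)/\mu(t))\rfloor$. Its *predecessors* are the earlier times with the same channel and type.
- The time $t$ is *covered* if $r(t)\ge\kappa^2D(t)$.
- The time $t$ is *trusted* if it has at least $K$ predecessors, and each $\tau$ among the latest $K$ of them is covered and satisfies $\mu(t)\le H\mu(\tau)$.

The **adaptive control law** is
$$u(t):=\begin{cases}\hat u(t)&\text{if $t$ is trusted,}\\ \text{the safe input nearest to }\hat u(t)&\text{otherwise,}\end{cases}\tag{7}$$
with ties resolved in favour of the smaller input. Times with $D(t)=0$ fall under the second case, and then $u(t)=\hat u(t)$. Every predecessor of $t$ is at most $t-d$, so (7) is causal.

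## III. Preliminary Analysis

### A. A Closed-Loop Model

Define $\tilde w(t):=|y^*(t+d)|+\sum_{i=1}^d|w(t+i)|$. We have $|\hat u(t)|\le(\bar b\|\psi(t)\|+|y^*(t+d)|)/\underline b$, so by Proposition 3 both $D(t)$ and $|u(t)|$ are at most a constant times $\mu(t)$.

By (1), $\psi(t+1)$ is a linear function of $\psi(t)$, $u(t)$ and $w(t+1)$. By (2), $u(t)$ differs from the ideal input by $(\varepsilon(t+d)-\bar w(t))/b_0$. Let $A_g$ be the matrix which maps $\psi(t)$ to $\psi(t+1)$ under the ideal controller when $y^*=w=0$. By compactness there is a constant $c_1$, **independent of $g$, $K$ and $H$**, such that for all $t\ge t_0$,
$$\|\phi(t)\|\le c_1\mu(t),\qquad D(t)\le c_1\mu(t),\qquad|\bar w(t)|\le c_1\tilde w(t),\tag{8}$$
$$\|\psi(t+1)\|\le c_1(\|\psi(t)\|+\tilde w(t)),\qquad\|\psi(t_0)\|\le c_1(\|x_0\|+|w(t_0)|),\tag{9}$$
$$\|\psi(t+1)-A_g\psi(t)\|\le c_1(|\varepsilon(t+d)|+\tilde w(t)).\tag{10}$$

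Along any motion of $\psi(t+1)=A_g\psi(t)$ the output vanishes after $d$ steps, so eventually $B(z^{-1})u=0$. Applying this to an eigenvector shows that every non-zero eigenvalue of $A_g$ is a zero of $B(z^{-1})$. Given $\lambda_1\in(\underline\lambda,1)$, the resolvent of $A_g$ is therefore bounded on $|z|=\lambda_1$, uniformly over $\mathcal S_{ab}$. Cauchy's formula then provides $\gamma_1\ge1$ such that
$$\|A_g^k\|\le\gamma_1\lambda_1^k,\qquad k\ge0.\tag{11}$$

### B. The Gauge and the Prediction Error

The next result shows that a time can fail to be covered only if the estimator predicts badly.

> **Proposition 4.** If $D(t)>0$ and $t$ is not covered, then $|e(t)|\ge\kappa D(t)$.

**Proof:** We suppress the time arguments and write $\varepsilon$ for $\varepsilon(t+d)$. By continuity there is a $v_0$ with $|v_0|=D$ and $r_t(\hat u,v_0)\le\kappa D$. Also $r(t)<\kappa^2D$. Proposition 2, applied to $(\hat u,v_0)$ and $(u,\varepsilon)$, gives $|\varepsilon-v_0|\le\bar b|u-\hat u|+2\kappa D$. Hence
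$$(1-2\kappa)D\le|\varepsilon|+\bar b|u-\hat u|.$$
If $t$ is trusted, then $u=\hat u$, so $|e|=|\varepsilon|\ge\kappa D$. Otherwise (5) gives $|\varepsilon|\le\kappa D$, so $\bar b|u-\hat u|\ge D/2$. Then (6) yields $|e|\ge\underline b|u-\hat u|-|\varepsilon|\ge8\kappa D-\kappa D$. $\square$

### C. The Gauge and the Noise

Define $\rho(g):=-\ln(1-2g)/\ln(1+g)$, and observe that $\rho(g)\to2$ as $g\to0$.

> **Proposition 5.** Let $T>t_0$ be finite, and suppose that $E>0$ satisfies $2\bar b\|\phi(t)\|+|\bar w(t)|\le E$ on $[t_0,T)$. Then for every $s>0$,
> $$N_T(r,3s)\le\rho(g)\,N_T(\bar w,s)+\frac{d(p+5)}{\ln(1+g)}\ln^+\frac Es .$$

**Proof:** We work in one channel; the result follows upon summing over the channels. Observe that
$$|y(t+d)-\phi(t)^T\theta|\le E,\qquad\theta\in\mathcal S,\ t_0\le t<T.\tag{12}$$
So before time $T$, (4) never reduces a weight $W_t(\theta,x)$ with $x>E$, and these weights remain at least one.

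**Step 1: The total weight does not grow.** We show by induction that $M_t(2E)\le2E$ up to and including the first time $T'\ge T$ of the channel. This holds initially. Suppose that it holds at some $t<T$. Since $M_t(2E)-M_t(E)\ge E$, we have $M_t(E)\le E$, and hence $2M_t(E)\le M_t(2E)$. By (12), $L:=L_t(u(t),\varepsilon(t+d))\le M_t(E)$, so
$$r(t)\le2E.\tag{13}$$
For $i,j\in\{0,1\}$ we have $(1+g)^i(1-2g)^j\le1+gi-2gj$. Integrating (4) and using (12) and (13) gives
$$M_{t+d}(2E)\le M_t(2E)+gM_t(r(t))-2gL=M_t(2E).$$

**Step 2: The weight near $\theta^*$.** By (13) we may assume that $3s\le2E$. Let $n_r$ and $n_w$ count the times $t<T$ of the channel at which $r(t)>3s$ and $|\bar w(t)|>s$, respectively.

Take whichever of $\mathcal S_\pm$ contains $\theta^*$, and shrink it about $\theta^*$ by the factor $s/E$. By convexity this gives a set $\mathcal B\subset\mathcal S$ of measure $\frac12(s/E)^p$. For $\theta\in\mathcal B$ and $t<T$ we have $|\phi(t)^T(\theta-\theta^*)|\le s$.

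On $\mathcal B\times[2s,3s]$, the factor $1+g$ is therefore applied at least $n_r$ times, and the factor $1-2g$ at most $n_w$ times. By Step 1,
$$\tfrac12(s/E)^p\,s\,(1+g)^{n_r}(1-2g)^{n_w}\le M_{T'}(2E)\le2E.$$
Since $E/s\ge3/2$, we have $\ln4\le4\ln(E/s)$. Taking logarithms yields
$$n_r\ln(1+g)\le-n_w\ln(1-2g)+(p+5)\ln(E/s).\qquad\square$$

## IV. The Main Result

We measure the size of the external data by
$$R:=\|x_0\|+\sup_{t\ge t_0}|y^*(t)|+\sup_{t\ge t_0}|w(t)|.$$

> **Theorem 1.** Suppose that Assumption 1 holds. For every $\eta>0$ there exist $g$, $K$ and $H$ such that the controller of Section II has the following two properties. The constants in them are uniform over $t_0$, the plant in $\mathcal S_{ab}$, the initial estimates and signs, $x_0$, and $y^*,w\in\ell_\infty$.
>
> **(i)** For every $\lambda\in(\underline\lambda,1)$ there is a constant $c_\lambda$ such that
> $$\|\phi(t)\|\le c_\lambda\lambda^{t-t_0}\|x_0\|+c_\lambda\sum_{j=t_0}^t\lambda^{t-j}\big(|y^*(j+d)|+|w(j)|\big),\qquad t\ge t_0.\tag{14}$$
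>
> **(ii)** There is a constant $c$ such that for every $s>0$ and every $T\in(t_0,\infty]$,
> $$N_T\big(\varepsilon(\cdot+d),\,cs\big)\le(2+\eta)\,N_T(\bar w,s)+c\ln^+\frac Rs .\tag{15}$$

**Remark 2.** Part (i) is the convolution bound of [6], with the same range of $\lambda$ and, as there, with one controller for all $\lambda$. The bound in [6] is printed with $y^*(j)$; the shift by $d$ is needed there too, since $u(t)$ depends on $y^*(t+d)$.

**Remark 3.** The controller knows neither $s$ nor $R$. If $|\bar w|\le s$ apart from a fraction $\alpha$ of outliers, then in the long run $|\varepsilon|\le cs$ apart from a fraction of at most $(2+\eta)\alpha$, whatever the bound on the outliers.

**Proof:** Fix $g$ and $K$ so that $(1+1/K)\rho(g)\le2+\eta$. The constant $H$ will be chosen after Claim 2.

For $\xi\in(0,1]$, call $t\ge t_0$ *$\xi$-good* if $\tilde w(t)<\xi\|\psi(t)\|$. At such a time,
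$$\phi(t)\ne0,\qquad\|\psi(t)\|\le\mu(t)\le2\|\psi(t)\|,\qquad|\bar w(t)|\le c_1\xi\|\phi(t)\|.$$
Call an interval *tame* if $\mu(t)\le H\mu(\tau)$ whenever $\tau\le t$ both lie in it. We first prove decay on tame intervals of good times, with constants which do not involve $H$. We then choose $H$ so that tameness is automatic.

**Claim 1:** There is a constant $\gamma_2$, independent of $H$ and $\xi$, such that on every finite tame interval $I$ of $\xi$-good times,
$$\sum_{t\in I}\frac{\varepsilon(t+d)^2}{\mu(t)^2}\le\gamma_2^2\,(1+\xi^2|I|).$$

**Proof:** Proposition 1 and (8) give
$$Q:=\sum_{t\in I}\frac{e(t)^2}{\mu(t)^2}\le c_1^2\big(72d\bar b^2+26c_1^2\xi^2|I|\big).$$
Let $U$ be the set of times in $I$ which have $D(t)>0$ and are not trusted. By (6), (7) and Proposition 3,
$$|\varepsilon(t+d)|\le|e(t)|+(3\bar b/\underline b)\,D(t)\,\mathbf 1[t\in U],\qquad t\in I.$$
It remains to sum $D^2/\mu^2$ over $U$.

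*Case 1: $t\in U$ has fewer than $K$ predecessors in $I$.* There are at most $K$ such times for each channel and type. A time of type $i$ has $D/\mu<2^{i+1}$, and $2^i\le c_1$ by (8). So these times contribute at most $dK\sum_{2^i\le c_1}4^{i+1}\le6dKc_1^2$.

*Case 2: the latest $K$ predecessors of $t\in U$ lie in $I$.* Since $I$ is tame and $t$ is not trusted, one of them, say $\tau$, is not covered. Since $t$ and $\tau$ have the same type, Proposition 4 gives
$$\frac{D(t)}{\mu(t)}\le\frac{2D(\tau)}{\mu(\tau)}\le\frac{2|e(\tau)|}{\kappa\mu(\tau)}.$$
Each $\tau$ serves at most $K$ values of $t$, so these times contribute at most $4KQ/\kappa^2$. $\square$

**Claim 2:** For every $\lambda\in(\underline\lambda,1)$ there exist $\xi(\lambda)\in(0,1]$ and $\Gamma(\lambda)\ge1$, independent of $H$, such that if $[\tau,t)$ is a tame interval of $\xi(\lambda)$-good times, then
$$\|\psi(t)\|\le\Gamma(\lambda)\lambda^{t-\tau}\|\psi(\tau)\|.$$

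**Proof:** Choose $\lambda_1\in(\underline\lambda,\lambda)$ and define the norm $\|x\|_*:=\sup_{k\ge0}\lambda_1^{-k}\|A_g^kx\|$. By (11), $\|x\|\le\|x\|_*\le\gamma_1\|x\|$, and clearly $\|A_gx\|_*\le\lambda_1\|x\|_*$. With $\gamma_3:=2\gamma_1c_1/\lambda_1$, (10) shows that at a $\xi$-good time $j$,
$$\|\psi(j+1)\|_*\le\lambda_1\Big[1+\gamma_3\Big(\frac{|\varepsilon(j+d)|}{\mu(j)}+\xi\Big)\Big]\|\psi(j)\|_* .$$
Put $k:=t-\tau$. By Claim 1 and the Cauchy–Schwarz inequality, the sum of $|\varepsilon(j+d)|/\mu(j)$ over $[\tau,t)$ is at most $\gamma_2(\sqrt k+\xi k)$. Using $1+x\le\exp(x)$, we obtain
$$\|\psi(t)\|\le\gamma_1\lambda_1^k\exp\big(\gamma_2\gamma_3\sqrt k+\gamma_3(\gamma_2+1)\xi k\big)\|\psi(\tau)\|.$$
The claim follows if we choose $\xi(\lambda)$ so that $\lambda_1\exp(\gamma_3(\gamma_2+1)\xi(\lambda))<\lambda$. $\square$

Now put $\lambda_0:=(1+\underline\lambda)/2$ and **fix $H:=2\Gamma(\lambda_0)$**. This completes the design.

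**Claim 3:** Every finite interval of $\xi(\lambda_0)$-good times is tame.

**Proof:** We use induction on the length; a single time is clearly tame. Suppose that $[t_1,t]$ consists of $\xi(\lambda_0)$-good times and that $[t_1,t)$ is tame. For each $\tau\in[t_1,t)$, Claim 2 gives
$$\mu(t)\le2\|\psi(t)\|\le2\Gamma(\lambda_0)\|\psi(\tau)\|\le H\mu(\tau).\qquad\square$$

**Proof of (i).** Fix $\lambda$ and $t$, and put $\xi:=\min\{\xi(\lambda),\xi(\lambda_0)\}$. By causality we may assume that $w(j)=0$ for $j>t$. Let $\tau\in[t_0,t]$ be the smallest time for which all of $[\tau,t)$ is $\xi$-good. By Claims 2 and 3 and (8),
$$\|\phi(t)\|\le c_1\Gamma(\lambda)\lambda^{t-\tau}\|\psi(\tau)\|+c_1|y^*(t+d)|.$$
If $\tau=t_0$, then (14) follows from the second part of (9). Otherwise $\tau-1$ is not $\xi$-good, so the first part of (9) gives $\|\psi(\tau)\|\le c_1(1+1/\xi)\tilde w(\tau-1)$. In this case (14) follows from
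$$\lambda^{t-\tau}\tilde w(\tau-1)\le\lambda^{-1}\sum_{j=\tau-1}^t\lambda^{t-j}\big(|y^*(j+d)|+|w(j)|\big).$$

**Proof of (ii).** It is enough to treat finite $T$. If $t$ is not trusted, then (5) applies. If $t$ is trusted, then $u(t)=\hat u(t)$, and the definition of $D(t)$ gives
$$|\varepsilon(t+d)|\le\max\{r(t)/\kappa,\ D(t)\}.$$
Hence $|\varepsilon(t+d)|\le r(t)/\kappa^2$, except possibly on the set $X$ of times which are trusted but not covered.

Let $t\in X$, and let $\tau$ be any of its latest $K$ predecessors. Then $\tau$ has the same type as $t$, is covered, and satisfies $\mu(t)\le H\mu(\tau)$. So with $\gamma_4:=2H/\kappa^2$,
$$|\varepsilon(t+d)|\le D(t)\le2HD(\tau)\le\gamma_4\,r(\tau).$$
These groups of $K$ predecessors are disjoint for distinct members of $X$. Indeed, suppose that $t<t'$ lie in $X$ and share a channel and a type. Then $t$ is a predecessor of $t'$ which is not covered, so the latest $K$ predecessors of $t'$ all come after $t$. We conclude that
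$$N_T\big(\varepsilon(\cdot+d),\gamma_4x\big)\le(1+1/K)\,N_T(r,x),\qquad x>0.\tag{16}$$

By (i) there is a constant $\gamma_5\ge1$ such that $2\bar b\|\phi(t)\|+|\bar w(t)|\le\gamma_5R$ for all $t\ge t_0$. Apply Proposition 5 at the level $\gamma_5s$, with $E=\gamma_5\max\{R,s\}$:
$$N_T(r,3\gamma_5s)\le\rho(g)N_T(\bar w,s)+\frac{d(p+5)}{\ln(1+g)}\ln^+\frac Rs .$$
Combining this with (16) for $x=3\gamma_5s$ yields (15) for any sufficiently large $c$. $\square$

> **Corollary 1.** In the setting of Theorem 1, for every $q\in(0,\infty)$ and $T\in(t_0,\infty]$,
> $$\sum_{t_0\le t<T}|\varepsilon(t+d)|^q\le c^q\Big[(2+\eta)\sum_{t_0\le t<T}|\bar w(t)|^q+\frac cqR^q\Big].\tag{17}$$
> Furthermore, $\limsup_{t\to\infty}|\varepsilon(t)|\le c\limsup_{t\to\infty}|\bar w(t)|$. If $w=0$, then for every $k\ge0$ at most $k$ of the errors $|\varepsilon(t)|$, $t\ge t_0+d$, exceed $cR\exp(-k/c)$.

**Proof:** Multiply (15) by $qs^{q-1}$ and integrate over $s>0$, using $\int_0^Rqs^{q-1}\ln(R/s)\,ds=R^q/q$. This gives (17). Next, if $s>\limsup|\bar w|$, then the right side of (15) is finite for $T=\infty$, so $\limsup|\varepsilon|\le cs$. For the last statement take $s=R\exp(-k/c)$; the case $R=0$ follows from (17). $\square$

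**Remark 4.** The tracking bound in Theorem 1 of [6] corresponds to the case $w=0$, $q=2$ of (17). Since $\bar w$ is a finite moving average of $w$, we also see that $w\in\ell_q$ implies $\varepsilon\in\ell_q$, and that $w(t)\to0$ implies $\varepsilon(t)\to0$, for every bounded reference.

## V. An Example and Lower Bounds

Throughout this section $t_0=0$ and $x_0=0$.

### A. The Projection Algorithm Alone

Here we show that the controller of [6] does not satisfy (15). Consider $y(t+1)=u(t)+w(t+1)$, so that $\phi(t)=[\,y(t)\ \ u(t)\,]^T$. Project the estimates onto $\{0\}\times[1,2]$, and start at the true value $\hat\beta_0=1$. The control law of [6] is then $u(t)=y^*(t+1)/\hat\beta_0(t)$. For $k\ge0$ let
$$y^*(4k+1)=w(4k+1)=2^{-k},\qquad y^*(4k+3)=1,$$
with all other values of $y^*$ and $w$ equal to zero. By induction on $k$ the trajectory is as follows.

| $t$ | $y(t)$ | $\hat\beta_0(t)$ | $u(t)$ | prediction error for $y(t+1)$ |
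|---|---|---|---|---|
| $4k$ | $0$ | $1$ | $2^{-k}$ | $2^{-k}$ |
| $4k+1$ | $2^{1-k}$ | $2$ | $0$ | $0$ |
| $4k+2$ | $0$ | $2$ | $1/2$ | $-1/2$ |
| $4k+3$ | $1/2$ | $1$ | $0$ | $0$ |

The non-zero prediction errors have magnitude $\|\phi(t)\|$, so the cut-off used in [6] blocks none of these updates, whatever its parameter $\delta$. The noise decays exponentially, and yet $|\varepsilon(4k+3)|=1/2$ for all $k$. Under the controller of Theorem 1, the same data yield a tracking error which lies in every $\ell_q$.

### B. Limits on Any Controller

Now consider any deterministic controller for which $u(t)$ is a function of $x_0$, the outputs up to time $t$, and the reference up to time $t+d$.

> **Theorem 2.** Suppose that on a family of plants, for all bounded $y^*$ and $w$, such a controller satisfies (14) for some $\lambda\in(0,1)$, as well as
> $$N_T\big(\varepsilon(\cdot+d),cs\big)\le\rho\,N_T(\bar w,s)+G(R/s),\qquad s>0,\ T>0,\tag{18}$$
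> where $c,\rho>0$ and $G:[0,\infty)\to[0,\infty)$ is non-decreasing.
>
> **(a)** If the family contains $y(t)=bu(t-d)+w(t)$ for all $b\in[1,2]$, then $\rho\ge2$ and $\liminf_{x\to\infty}G(x)/\ln x>0$.
>
> **(b)** If $d=1$, $\Delta\ge2$, and the family contains $y(t)=ay(t-1)+u(t-1)+w(t)$ for $a\in\{0,\Delta\}$, then $c\ge\Delta/4$.

**Proof:** See the Appendix. $\square$

**Remark 5.** Part (b) shows that the rescaling constant in (15) cannot be independent of $\mathcal S_{ab}$, even with an arbitrary additive term. Ho [17] identifies a single unavoidable peak of order $\Delta$ in scalar adaptive regulation. The proof of (b) shows that under a convolution bound, an amplification of this order can be made to recur forever.

## VI. Summary and Conclusions

For a compact set of minimum phase plants with known delay, we have shown that **a linear-like convolution bound is compatible with a tracking guarantee at every error level**, without knowledge of the sign of the high frequency gain. This answers both of the questions raised at the end of [6], by means of a different controller. On a simple family, the counting factor $2+\eta$ is within $\eta$ of optimal and the logarithmic term has the optimal order.

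The weight function requires growing memory, and our constants are large and depend on $\eta$. We do not know whether a finite-dimensional controller can achieve (14) and (15), or whether $\eta=0$ is possible.

## VII. Appendix

**Proof of Proposition 3:** If $(\hat u(t),v)$ is exposed, then Proposition 2, with both pairs equal, provides $\theta\in\mathcal S$ with $|v-\ell_t(\theta,\hat u(t))|\le\kappa|v|$. This gives the bound on $D(t)$. The safe set is closed because $r_t$ is continuous. If $D(t)=0$, then $\hat u(t)$ is safe.

So let $(u_0,v_0)$ be exposed, where $u_0:=\hat u(t)$, and put $h_0:=|v_0|\in(0,D(t)]$. Suppose that the real interval
$$\mathcal I:=[\,u_0-3h_0/\underline b,\ u_0+3h_0/\underline b\,]$$
contains no safe input. For each $u\in\mathcal I$ choose $v(u)$ so that $(u,v(u))$ is exposed, with $v(u_0)=v_0$. Put $h(u):=|v(u)|>0$ and $k:=2\kappa=\underline b/(8\bar b)<1/8$. By Proposition 2, for $u,u'\in\mathcal I$ and with $\bar h:=\max\{h(u),h(u')\}$,
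$$\underline b|u-u'|-k\bar h\le|v(u)-v(u')|\le\bar b|u-u'|+k\bar h.\tag{19}$$

**Step 1: The function $v$ has constant sign.** If $v(u)$ and $v(u')$ have opposite signs, then $|v(u)-v(u')|\ge\bar h$, so (19) gives $\bar b|u-u'|\ge(1-k)h(u)$. The sign is therefore locally constant, and hence constant on $\mathcal I$. It follows that $|v(u)-v(u')|=|h(u)-h(u')|$, and the upper bound in (19) yields
$$(1-k)h(u)\le h(u')+\bar b|u-u'|,\qquad u,u'\in\mathcal I.\tag{20}$$

**Step 2: The function $h$ comes close to $2h_0$ on each side of $u_0$.** At either endpoint $u$ of $\mathcal I$, the lower bound in (19) gives $3h_0\le(1+k)\max\{h(u),h_0\}$, so $h(u)>2h_0$. By connectedness, the left and right halves of $\mathcal I$ contain points $u_-$ and $u_+$, respectively, which lie in the closures of both $\{h\ge2h_0\}$ and $\{h<2h_0\}$. By (20),
$$2(1-k)h_0\le h(u_\pm)\le\frac{2h_0}{1-k}.\tag{21}$$

**Step 3: A contradiction.** From (20) and (21), $\bar b|u_\pm-u_0|\ge(2(1-k)^2-1)h_0>h_0/2$. Hence $\underline b(u_+-u_-)>8kh_0$. On the other hand, (19) and (21) give
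$$\underline b(u_+-u_-)\le\Big[\frac2{1-k}-2(1-k)+\frac{2k}{1-k}\Big]h_0=\frac{6k-2k^2}{1-k}\,h_0<7kh_0.\qquad\square$$

**Proof of Theorem 2:** In each step we choose the outputs in response to the inputs. The resulting record is a closed-loop trajectory of every plant in the family, with the noise defined by that plant's equation. To apply (14) to a finite record, we extend $y^*$ and $w$ by zero. In Steps 1 and 2 we set $y(t)=0$ for $t<d$.

**Step 1: The factor $\rho$.** Let $y^*\equiv1$. Set $y(t+d):=u(t)$ if $|u(t)-1|\ge1/3$, and $y(t+d):=2u(t)$ otherwise. Then $|\varepsilon(t+d)|\ge1/3$ for all $t\ge0$.

For the plant $b=1$ the noise is at most $4/3$ in magnitude, so $u$ is bounded by (14). Hence the noise for $b=2$ is bounded as well. Let $R_1$ bound $R$ for both plants. At each time one of the two noises is zero, so for each $T$ one of the two plants has $N_T(\bar w,s)\le T/2$. With $s=1/(4c)$, (18) gives $T\le\rho T/2+G(4cR_1)$. Letting $T\to\infty$ yields $\rho\ge2$.

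**Step 2: The logarithm.** By (14) there is a $\gamma\ge1$ such that $|u(t)|\le\gamma Y$ whenever $|y^*(j+d)|$ and $|w(j)|$ are at most $Y$ for all $0\le j\le t$. Put $\Lambda:=\max\{2,9c\gamma\}$. Fix $T$, and let $y^*(t+d):=\Lambda^{t+1}$ for $0\le t<T$, with $y^*$ zero otherwise.

We construct nested closed intervals $\mathcal I_t\subset[1,2]$ of length $1/(\gamma\Lambda^t)$ such that $|y(j+d)-bu(j)|\le1$ for all $b\in\mathcal I_t$ and $0\le j<t$. Any $\mathcal I_0$ of the right length will do. Given $\mathcal I_t$, we have $|u(t)|\le\gamma\Lambda^{t+1}$. Moreover, one endpoint $b^{(t)}$ of $\mathcal I_t$ satisfies
$$|b^{(t)}u(t)-\Lambda^{t+1}|\ge\Lambda/(8\gamma)>c.$$
Indeed, if $|u(t)|\le\Lambda^{t+1}/4$ then both endpoints do. Otherwise the values of $bu(t)$ at the two endpoints differ by at least $\Lambda/(4\gamma)$. Set $y(t+d):=b^{(t)}u(t)$, and let $\mathcal I_{t+1}$ be the subinterval of the required length with endpoint $b^{(t)}$. The bound on $u(t)$ shows that it has the stated property.

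For $b\in\mathcal I_T$ there are $T$ errors larger than $c$, while $N_T(\bar w,1)=0$ and $R\le2\Lambda^T$. Hence $G(2\Lambda^T)\ge T$ for every $T$, which completes (a).

**Step 3: The constant $c$.** Let $y^*\equiv0$, and let $w_0$ and $w_\Delta$ denote the noises for $a=0$ and $a=\Delta$. We set $y(0):=0$ and build infinitely many episodes. Outside of them we set $y(t+1):=u(t)$.

An episode starts at a time $\tau$ with $y(\tau):=1$. For as long as $|u(t)|<\Delta|y(t)|/2$, we set $y(t+1):=\Delta y(t)+u(t)$. At the first time $\tau'\ge\tau$ at which this inequality fails, we set $y(\tau'+1):=u(\tau')$ and the episode ends. In either case,
$$|y(t+1)|\ge(\Delta/2)|y(t)|,\qquad\tau\le t\le\tau'.\tag{22}$$

Between episodes $w_0=0$, so by (14) the signals $y$, $u$ and $w_\Delta$ tend to zero while we wait. We can therefore start each episode late enough that
$$|u(\tau-1)|\le1,\qquad\sum_{j=0}^\tau\lambda^{\tau-j}|w_\Delta(j)|\le2.$$
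Since $w_\Delta=0$ on $(\tau,\tau']$, (14) for $a=\Delta$ gives $\|\phi(t)\|\le2c_\lambda\lambda^{t-\tau}$ on $[\tau,\tau']$. As $|y(t)|\ge1$ there, every episode ends.

The only non-zero values of $w_0$ are $w_0(\tau)$, of magnitude at most $2$, and $w_0(t+1)=\Delta y(t)$ for $\tau\le t<\tau'$. So $w_0$ is bounded, and by (14) so is $y$. Put $Y:=\limsup|y(t)|$. By (22), $Y\ge\Delta/2$, and $|w_0(t+1)|\le4|y(t+2)|/\Delta$ for $\tau\le t<\tau'$. Hence $\limsup|w_0|\le4Y/\Delta$. As in the proof of Corollary 1, (18) implies that $Y\le c\limsup|w_0|$. Therefore $c\ge\Delta/4$. $\square$
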